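\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\reach}{\rightsquigarrow}

\title{Anonymous Learning of Average Belief Over Jointly Connected Networks:\\
Fixed Accuracy Takes $\Theta(\log n)$ Bits per Agent Without Noise\\ and $O(1)$ Bits With Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many bits an agent must store in order to learn the average belief of a time-varying network from sequential observations. The agents are anonymous and follow a common deterministic, time-invariant rule. Each is given its current sample and running average, and carries a finite register from one step to the next. The neighbor graphs are undirected, fixed in advance, and repeatedly jointly connected with an unknown window. It is shown that $\Theta(\log((k+1)/\epsilon))$ register bits are necessary and sufficient for almost sure learning to accuracy $\epsilon\le1/4$ on all such networks, of any size, in which at most $k$ agents have noiseless observations. Averaging exactly known numbers therefore requires a precision that grows with the network, while learning from noisy samples does not. The main step is a lower bound that assumes neither linearity nor preservation of the sum: every algorithm with $S$ states makes a constant error infinitely often on some noiseless network of $O(S^9)$ agents. The connectivity windows used in this bound may be very long. A matching algorithm is obtained by letting the observation noise select the active links.
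\end{abstract}

\section{Introduction}

Distributed averaging is a building block for estimation, control, and learning in networks whose agents can communicate only with their neighbors \cite{JLM,XB}. Part of its appeal is that it asks little of the network. With real-valued variables, it is enough that the neighbor graphs be repeatedly jointly connected, that is, that their union over each window of some fixed length be connected.

Zhang, Liu, Liu, Liu, and Ba\c{s}ar \cite{source} considered the case in which the numbers to be averaged, called beliefs, are the means of local data streams. They showed that the average belief can be learned under the same connectivity condition. They also studied two effects of a digital implementation, quantized communication and limited precision of the running averages. For that study they gave up joint connectivity in favor of static or probabilistic graphs, because the quantized update of \cite{ELB} can fail on general dynamic graphs \cite{ELBA}. Two questions remain. Is this a defect of one update rule, or of finite precision itself? In the latter case, how much precision is needed?

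As a motivating example, consider identical mobile sensors that estimate the mean of a field. The word length is chosen when the sensors are built. The designer would like to know whether it can be chosen from the desired accuracy alone, or must grow with the number of sensors deployed.

Several related results are known. On \emph{fixed} graphs, Hendrickx, Olshevsky, and Tsitsiklis \cite{HOT} showed that deterministic anonymous automata compute rounded averages with a memory that depends on the degree but not on the network size $n$; they left time-varying graphs open. With \emph{randomized} link activation, a constant number of states also suffices \cite{KBS,BTV}, even on time-varying connected graphs \cite{BEO}. The deterministic algorithms for jointly connected graphs in \cite{NOOT,DV} use a precision or a memory that grows with $n$. On always connected dynamic graphs one-bit \emph{messages} are enough when memory is not restricted \cite{BDV}.

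On the negative side, the impossibility theorem of \cite{HT} concerns directed broadcast networks. The memory lower bounds of Parzych and Daymude \cite{PD}, which are the closest published results for undirected dynamic graphs, concern broadcast algorithms that must detect termination or fall silent. The space lower bound for majority in \cite{AAG} concerns fast protocols under random interactions. None of these applies to an averaging algorithm that may run forever and only has to be approximately right in the limit.

The contributions of this paper are threefold. All concern anonymous agents with a deterministic, time-invariant rule, on undirected, repeatedly jointly connected graphs that are fixed in advance.

First, $n$ agents with noiseless observations need $\Omega(\log n)$ bits each, even to approximate the average within $1/4$ (Theorem~\ref{thm:lower}). The rule is otherwise arbitrary, the messages are unrestricted, and $n$ may be known.

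Second, noise removes this cost. If at most $k$ agents are noiseless, then $O(\log((k+1)/\epsilon))$ register bits give accuracy $\epsilon$ almost surely, whatever the size and the degrees of the network (Theorem~\ref{thm:upper}). The two bounds match up to a constant factor (Theorem~\ref{thm:tight}).

Third, the benefit of noise has limits. Even if every agent is noisy, $\Omega(\log n)$ bits are needed for a convergence rate that is uniform in the distributions. They are also needed for convergence itself if, as in \cite{source}, the algorithm sees its data only after rounding (Corollary~\ref{cor:noisy}).

The difficulty in the lower bound is that an arbitrary rule has no conserved sum and no ordering of its states. The proof recovers a substitute for both from linear programming duality, and a continuation argument then links the states that result from different inputs. The resulting potential function can have exponentially large ratios between its values, so a direct use of it would need exponentially many agents and give only $\Omega(\log\log n)$ bits. Lemma~\ref{lem:plans} avoids this loss. The pairwise model used in the proof is that of population protocols \cite{AADFP}, and the duality between cycles and monotone linear functions is standard for Petri nets \cite{Murata}. The algorithm combines the swap rule of \cite{KBS} with the threshold rule of \cite{AAMR}.

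The paper is organized as follows. Section~\ref{sec:pf} formulates the problem. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:limits} states the lower bounds. The proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:pf}

There are $n\ge2$ agents. At each time $t\in\{1,2,\ldots\}$, agent $i$ observes a sample $x_i(t)\in[0,1]$ of a random variable $X_i$. The samples are independent across time and agents. The local belief, the average belief, and the running average are
\[
\bar x_i=E[X_i],\qquad \bar x=\frac1n\sum_{i=1}^n\bar x_i,\qquad z_i(t)=\frac1t\sum_{\tau=1}^t x_i(\tau).
\]
Agent $i$ is \emph{noiseless} if $X_i$ is almost surely (a.s.) constant, and \emph{noisy} otherwise. When all agents are noiseless, the problem is conventional distributed averaging.

The neighbor relations at time $t$ are given by an undirected graph $\N(t)$. The following is the connectivity assumption used in \cite{source} for real-valued updates.

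\begin{assumption}\label{as:conn}
The sequence $\{\N(t)\}$ is nonrandom and repeatedly jointly connected: there is an integer $r\geq1$ such that the union of $\N(lr+1),\ldots,\N(lr+r)$ is connected for every $l\ge0$. The agents do not know $r$.
\end{assumption}

The resource to be measured is the number of values that an agent can carry from one step to the next.

\begin{definition}\label{def:alg}
An \emph{algorithm with $S$ states}, or with $\log_2S$ bits, consists of a set $\mathcal S$ of size $S$ and three measurable functions $\iota$, $F$, and $o$, common to all agents. Agent $i$ has a register $s_i(t)\in\mathcal S$, with $s_i(1)=\iota(x_i(1))$. The value $s_i(t+1)$ is obtained by applying $F$ to the connected component of $i$ in $\N(t)$, regarded up to isomorphism as a graph rooted at $i$ in which each vertex $j$ is labeled by $(s_j(t),x_j(t),z_j(t))$. The estimate of agent $i$ is $y_i(t)=o(s_i(t))\in\R$.
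\end{definition}

The definition is generous, which strengthens the lower bound. It allows any number of exchanges of any length within a step, and it does not charge for the running average, which is treated as an output of the sensor. It excludes identifiers, random coins other than the samples, and explicit dependence of $F$ on $t$. The last restriction is examined in Proposition~\ref{prop:clock}.

An algorithm \emph{learns to accuracy $\epsilon$} if
\[
\limsup_{t\to\infty}\ \max_i|y_i(t)-\bar x|\le\epsilon\qquad\text{a.s.}
\]
Let $S^*(k,\epsilon)$ be the least number of states of an algorithm that learns to accuracy $\epsilon$ for every $n\geq2$, every graph sequence satisfying Assumption~\ref{as:conn}, and all distributions with at most $k$ noiseless agents. The goal is to determine the order of $\log S^*(k,\epsilon)$.

\section{A Finite-Precision Learning Algorithm}\label{sec:alg}

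This section gives an algorithm whose precision depends on $k$ and $\epsilon$ only.

\subsection{Algorithm}

Let $m=k+1$ and $L=\lceil(2m^2+1)/\epsilon\rceil$. The register of agent $i$ holds two integers $Y_i\in[-L,2L]$ and $Z_i\in[0,L]$, both initially zero. Its estimate is $y_i=Y_i/L$. Step $t$ consists of three phases.

\begin{enumerate}
\item \emph{Swapping.} Agent $i$ is \emph{high} if $x_i(t)>z_i(t)$. Two high neighbors are paired if neither has another high neighbor. In each pair with different values of $Y$, the agent with the larger value passes one unit to the other.

\item \emph{Leveling.} Agent $i$ is \emph{awake} if $x_i(t)\ge z_i(t)$. It is \emph{ready} if it is awake and has at most $m$ awake neighbors. On every edge whose endpoints are ready and whose values of $Y$ differ by more than $m$, one unit passes from the larger value to the smaller. These transfers are simultaneous.

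\item \emph{Tracking.} If $Lz_i(t)\ge Z_i+1$ and $Y_i<2L$, agent $i$ adds one to both $Y_i$ and $Z_i$. If $Lz_i(t)\le Z_i-1$ and $Y_i>-L$, it subtracts one from both.
\end{enumerate}

A step needs a constant number of broadcasts to direct neighbors, each carrying a flag or a value of $Y$. A noiseless agent is always awake and never high.

\subsection{Convergence Result}

\begin{theorem}\label{thm:upper}
Let $k\ge0$ and $0<\epsilon<1$. Suppose that Assumption~\ref{as:conn} holds and that at most $k$ agents are noiseless. Then the algorithm above learns to accuracy $\epsilon$. It has $O((k+1)^4/\epsilon^2)$ states.
\end{theorem}

The intuition is that the graph sequence is chosen before the samples. Swapping therefore lets a large value travel through noisy agents along any path that the graphs provide. Accuracy is lost only at the noiseless agents. Because the tracking phase has hysteresis, no exceptional set of beliefs has to be excluded, in contrast to Propositions 1 and 2 of \cite{source}.

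\section{Limits of Finite Precision}\label{sec:limits}

This section shows that the precision used above cannot be substantially reduced.

\subsection{Noiseless Observations}

The main result says that a sufficiently large network can be made to hold on to an estimate that has nothing to do with its beliefs.

\begin{theorem}\label{thm:lower}
There is an absolute integer constant $C_0$ with the following property. Fix an algorithm with $S$ states, and let $\nu=C_0S^9$. There is a real sequence $\beta(t)$, depending only on the algorithm, such that the following holds. Suppose that all agents are noiseless, with beliefs in $\{0,1\}$, and that each of the two beliefs is held by at least $\nu$ agents. Then there is a graph sequence satisfying Assumption~\ref{as:conn}, with at most one edge at each time, under which at every sufficiently large time $t$ some agent has $y_i(t)=\beta(t)$.

Consequently, for every $n\ge2\nu$ there are $n$ such beliefs and such a graph sequence for which
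\begin{equation}\label{eq:err}
\max_i|y_i(t)-\bar x|\ \ge\ \frac12-\frac{\nu}{n}\qquad\text{for infinitely many }t.
\end{equation}
\end{theorem}

The constant estimate $1/2$ has error at most $1/2$. Thus, once $n$ is much larger than $S^9$, no algorithm does appreciably better in the worst case than one that ignores its data. Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the required precision.

\begin{theorem}\label{thm:tight}
For all $k\ge0$ and $0<\epsilon\le1/4$,
\[
\log S^*(k,\epsilon)=\Theta\Big(\log\frac{k+1}{\epsilon}\Big),
\]
with absolute implied constants. At a fixed accuracy $\epsilon\le1/4$, networks of $n$ noiseless agents require $\Theta(\log n)$ bits per agent, and networks of noisy agents require $O(1)$.
\end{theorem}

A common clock does not help if the connectivity windows are allowed to grow.

\begin{proposition}\label{prop:clock}
Let $F$ and $o$ depend on $t$ in an arbitrary way. Then Theorem~\ref{thm:lower} remains true with Assumption~\ref{as:conn} replaced by the condition that the edges appearing infinitely often form a connected graph.
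\end{proposition}

\subsection{Noisy Observations}

The next result shows that the saving in Theorem~\ref{thm:upper} cannot be made uniform, and that it is lost if the data are rounded first.

\begin{corollary}\label{cor:noisy}
Fix an algorithm with $S$ states and let $n\ge8C_0S^9$. There is a graph sequence satisfying Assumption~\ref{as:conn} with the following properties.
\begin{enumerate}
\item[(i)] For every $T$ there are a time $t\ge T$ and distributions, all noisy, for which $\max_i|y_i(t)-\bar x|\ge1/4$ with probability at least $0.9$.
\item[(ii)] Suppose that the algorithm uses the samples and running averages only after rounding them to the nearest multiple of $\Delta$, where $1/\Delta$ is an integer. Then there are distributions, all noisy, for which a.s.\ $\max_i|y_i(t)-\bar x|\ge1/4$ infinitely often.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:scope}
Three restrictions should be noted. The window $r$ in Theorem~\ref{thm:lower} is finite, but it may be exponentially large in $S$ or larger, so the theorem does not cover graphs that are connected at every step. The lower bound in terms of $k$ is attained on networks without noisy agents; it does not say whether a few noisy agents can help many noiseless ones. Finally, Theorem~\ref{thm:upper} gives no rate of convergence.
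\end{remark}

\section{Analysis}\label{sec:analysis}

This section proves the results of Sections~\ref{sec:alg} and~\ref{sec:limits}. All implied constants are absolute.

\subsection{Preliminaries}

A \emph{pairwise system} consists of a set $Q$ of $q\ge2$ states and a map $f:Q^2\to Q^2$. In a \emph{meeting} of type $\rho=(a,b)$, two agents in the input states $a,b$ move to the output states $(a',b')=f(a,b)$. The other agents do not change.

A \emph{configuration} $C$ is the vector that counts the agents in each state. Write $e_a$ for a unit vector, $\one_U$ for the indicator of $U\subseteq Q$, and $|y|$ for the sum of the entries of $y$. Inequalities between vectors are entrywise. A meeting of type $\rho$ changes $C$ by
\[
v_\rho=e_{a'}+e_{b'}-e_a-e_b .
\]

Let $\cR$ be a set of types and let $x,y\ge0$ be real vectors. Write $x\reach_{\cR}y$ if $y-x$ is a nonnegative combination of the $v_\rho$ with $\rho\in\cR$. This implies $|y|=|x|$. The relation ignores both integrality and the availability of participants. The next lemma shows that a small stock of agents makes up for this, however many meetings are needed.

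\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] Let weights $\lambda_\rho>0$ be given for $j$ types. One can list $\lfloor\lambda_\rho\rfloor$ meetings of each type so that the total change caused by any initial segment of the list is within $2j$, in every entry, of $\theta\sum_\rho\lambda_\rho v_\rho$ for some $\theta\in[0,1]$. For the whole list one can take $\theta=1$.
\item[(b)] Suppose that $x\reach_{\cR}y$, that all inputs and outputs of the types in $\cR$ lie in $U$, and that $C\ge x+(2q+2)\one_U$. Then finitely many meetings lead from $C$ to a configuration that is within $2q$ of $C-x+y$ in every entry, and equals $C$ outside $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give the $l$th meeting of type $\rho$ the time $l/\lambda_\rho$, and sort by time. For an initial segment, let $\theta$ be the time of the next meeting, or $1$ if there is none. The segment contains between $\theta\lambda_\rho-1$ and $\theta\lambda_\rho$ meetings of type $\rho$, and the entries of $v_\rho$ lie in $[-2,2]$.

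(b) By Carath\'eodory's theorem for cones, $y-x$ is a nonnegative combination of at most $q$ of the $v_\rho$. Use the list from (a). Before each meeting the configuration is within $2q$ of
\[
C-x+(1-\theta)x+\theta y\ \ge\ (2q+2)\one_U .
\]
Each state of $U$ is thus held by at least two agents, so the meeting can take place.
\end{proof}

We also use Farkas' lemma and linear programming duality \cite{Schrijver}, and L\'evy's form of the Borel--Cantelli lemma \cite{Durrett}. The latter states that if $\{\mathcal F_j\}$ is a filtration and $B_j\in\mathcal F_{j+1}$, then a.s.\ $B_j$ occurs infinitely often if and only if $\sum_jP(B_j\mid\mathcal F_j)=\infty$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Invariants.} All phases preserve $\sum_iY_i=\sum_iZ_i$. Phases 1 and 2 do not increase $\max_iY_i$ or decrease $\min_iY_i$. In phase 2 this holds because an agent gains at most $m$ units, and gains only if a neighbor exceeds it by more than $m$; the case of losses is symmetric. The registers therefore stay in their ranges, and there are $(3L+1)(L+1)=O(m^4/\epsilon^2)$ states.

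Let $\Psi=\sum_iY_i^2$. In phase 1, a pair with difference $\gamma\ge1$ lowers $\Psi$ by $2(\gamma-1)$. Suppose that in phase 2 transfers occur on $h$ edges and change $Y_i$ by $\delta_i$. Each agent is on at most $m$ of these edges, so $\sum_i\delta_i^2\le2mh$. Also $\sum_iY_i\delta_i\le-(m+1)h$. Hence $\Psi$ falls by at least $2h$.

\emph{Eventually all steps are quiet.} Call a step \emph{quiet} if no agent moves in phase 3 and $\Psi$ does not change. By the strong law of large numbers, a.s.\ $L|z_i(t)-\bar x_i|\le1/4$ for all large $t$. From then on, each move in phase 3 reduces $|Z_i-L\bar x_i|$ by at least $1/2$, so there are finitely many such moves. After the last one, the nonnegative integer $\Psi$ is nonincreasing. Thus a.s.\ all late steps are quiet. In a quiet step, the only changes are exchanges of two values that differ by one. In particular, the spread $\max_iY_i-\min_iY_i$ is eventually constant.

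\emph{A large spread can be disturbed.} Divide time into blocks of $nr$ steps. At the start of a block, choose an agent with the largest $Y$ and an agent with the smallest, and suppose that the spread exceeds $2m^2$. The set of agents that can be reached in time order from the first agent grows in every window until it contains everyone. So the two agents are joined by a path $i_0,\ldots,i_\ell$ of distinct agents whose edges appear at strictly increasing times within the block.

We prescribe which noisy agents are high in each step of the block, and require $x_i(t)<z_i(t)$ for the other noisy agents. No agent is high except at the time of an edge $(i_{j-1},i_j)$ of the path. At that time:
\begin{itemize}
\item if both endpoints are noisy, both are high when $Y_{i_j}<Y_{i_{j-1}}$, and neither is high otherwise;
\item if an endpoint is noiseless, the noisy endpoint, if there is one, is high.
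\end{itemize}

Suppose that the prescription is followed and that all steps are quiet. In the first case, either $Y_{i_j}\ge Y_{i_{j-1}}$ already, or the two values differ by one and are exchanged. In the second case at most $k+1$ agents are awake, so both endpoints are ready, and their values differ by at most $m$. No other values change. Thus the value carried along the path drops only in the second case, which occurs at most $2k$ times, and it drops by at most $m$ each time. Agent $i_\ell$ holds the smallest value until the last edge appears. The spread is therefore at most $2km+1\le2m^2$, a contradiction. So some step of the block is not quiet whenever the prescription is followed.

Choose $\eta,\alpha>0$ such that $P(X_i>\bar x_i+\eta)\ge\alpha$ and $P(X_i<\bar x_i-\eta)\ge\alpha$ for every noisy $i$. Almost surely, every late block starts with $|z_i-\bar x_i|\le\eta/2$ for all $i$. Since $z_i$ changes by at most $1/t$ per step, $|z_i-\bar x_i|\le\eta$ then holds throughout the block. The prescription is followed in such a block with conditional probability at least $\alpha^{n^2r}$. By L\'evy's lemma, a limiting spread above $2m^2$ would a.s.\ produce infinitely many steps that are not quiet. Hence the spread is eventually at most $2m^2$.

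\emph{Accuracy.} The mean of the $Y_i$ equals the mean of the $Z_i$, which lies in $[0,L]$. As $2m^2<L$, eventually $-L<Y_i<2L$ for all $i$. Since no agent moves in phase 3, this forces $|Z_i-Lz_i(t)|<1$. Therefore, for all large $t$,
\[
\Big|y_i(t)-\frac1n\sum_jz_j(t)\Big|\le\frac{2m^2+1}{L}\le\epsilon ,
\]
and the theorem follows from the strong law. \qed

\subsection{Pairwise Systems}

The lower bound rests on the following statement.

\begin{proposition}\label{prop:core}
There is an absolute constant $C_1$ with the following property. For every pairwise system and distinct states $a_0,a_1$, there is a state $u$ such that the following holds. Suppose that every agent starts in $a_0$ or $a_1$, with at least $C_1q^9$ agents in each. Then there are an infinite sequence of meetings and an integer $p$ such that, after finitely many meetings,
\begin{enumerate}
\item[(i)] at least three agents are in state $u$ before every meeting, and
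\item[(ii)] the pairs in any $p$ consecutive meetings form a connected graph on all the agents.
\end{enumerate}
\end{proposition}

The proof first selects states that are cheap to produce. It then identifies among them a class $\Sigma$ on which meetings can continue forever, and moves all the agents into $\Sigma$.

\subsubsection*{Hubs}

Let $H\subseteq B\subseteq Q$. The \emph{$H$-closure} of $B$ is the smallest set $U\supseteq B$ that contains both outputs of every type in $U\times H$. Each state of $U$ is the end of a chain $c_0,\ldots,c_l$ with $c_0\in B$ and $l<q$, in which $c_i$ is an output of $(c_{i-1},h_i)$ for some $h_i\in H$. Let $V(H)$ be the $H$-closure of $H$. Following a chain shows that
\begin{equation}\label{eq:chain}
\text{an agent in any state of $V(H)$ can be obtained from at most $q$ agents with states in $H$.}
\end{equation}
For $H\supseteq\{a_0,a_1\}$, let $X(H)$ be the convex cone of all $y\geq0$ such that $x\reach_{V(H)\times H}y$ for some $x\ge0$ supported on $\{a_0,a_1\}$.

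Set $H_0=\{a_0,a_1\}$. If some nonzero $y\in X(H_j)$ has $y(h)\ge|y|/(2q)$ at a state $h\notin H_j$, put $H_{j+1}=H_j\cup\{h\}$. The process stops at a set $H=H_J$ with $J\le q$. Call its elements \emph{hubs}, and write $V=V(H)$, $X=X(H)$, and $\cR=V\times H$. Two facts will be used.
\begin{enumerate}
\item[(H1)] If $y\in X$ is nonzero and $y(h)\ge|y|/(2q)$, then $h$ is a hub.
\item[(H2)] For each $w\in V$ there is $y_w\in X$ with $y_w\ge e_w$ and $|y_w|\le2q^2$.
\end{enumerate}
Fact (H1) is the stopping rule. For (H2), each hub $h$ has by construction a vector in $X$ that dominates $e_h$ and has mass at most $2q$. Add at most $q$ such vectors and apply the meetings in \eqref{eq:chain}.

Put $K=10q^2$.

\begin{lemma}\label{lem:stock}
A suitable group of $N_0=O(q^6)$ agents in the states $a_0,a_1$ can be led to a configuration that is supported on $V$ and dominates $K\one_V$.
\end{lemma}

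\begin{proof}
Let $c=(2q+2)q^2$ and $K_j=Kq^2+(J-j)c$, so that $K_j=O(q^4)$. We obtain, by induction on $j$, at least $K_j$ agents in each state of $H_j$. For $j=0$, take unused agents.

For the step, use \eqref{eq:chain} to obtain $2q+2$ agents in each state of $V(H_j)$. This uses at most $c$ of the agents provided by the induction hypothesis. Set aside $K_j-c=K_{j+1}$ of the others in each state of $H_j$. Let $h$ be the new state of $H_{j+1}$, and let $x\reach y$ be the relation that caused it to be added. Scale this relation so that $y(h)=K_{j+1}+2q$. Then $|x|\le2q\,y(h)=O(q^5)$. Bring in $\lceil x(a)\rceil$ unused agents for $a=a_0,a_1$, and apply Lemma~\ref{lem:round}(b) with $U=V(H_j)$ to the agents not set aside. This gives at least $K_{j+1}$ agents in state $h$.

In all, $O(q^6)$ agents are brought in. Finally, $Kq^2$ agents in each hub state yield $K$ agents in each state of $V$, by \eqref{eq:chain}.
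\end{proof}

\subsubsection*{A potential and its neutral class}

\begin{lemma}\label{lem:pot}
There are a vector $d\ge0$ indexed by $V$, integers $\mu_\rho\ge0$ for $\rho\in\cR$, and a vector $W$ with $e_{a_0}\reach_{\cR}W$, such that
\[
\sum_{\rho\in\cR}\mu_\rho v_\rho=0,\qquad d\cdot W=0,\qquad d\cdot v_\rho\le0\quad(\rho\in\cR),
\]
and $d\cdot v_\rho=0$ if and only if $\mu_\rho>0$.
\end{lemma}

\begin{proof}
The nonnegative solutions of $\sum_\rho\mu_\rho v_\rho=0$ form a rational cone. Choose an integer solution $\mu$ whose support contains the support of every solution. If $\mu_\rho=0$, then $-v_\rho$ is not in the cone generated by $\{v_{\rho'}:\rho'\in\cR\}$. By Farkas' lemma, some linear function is nonpositive on all these vectors and negative on $v_\rho$. Adding these functions gives $\phi$ with $\phi\cdot v_\rho\le0$ for all $\rho\in\cR$, strictly when $\mu_\rho=0$.

Minimize $\phi\cdot y$ subject to $y=e_{a_0}+\sum_\rho\lambda_\rho v_\rho$, $\lambda\ge0$, and $y\ge0$. This program is feasible and bounded. Let $W$ be an optimal $y$, and let $d\ge0$ be an optimal multiplier for the constraint $y\ge0$. The optimality conditions give $d\cdot W=0$ and $(\phi-d)\cdot v_\rho\ge0$ for all $\rho$. Hence $d\cdot v_\rho\le0$, strictly when $\mu_\rho=0$. Since $\sum_\rho\mu_\rho\,d\cdot v_\rho=0$, equality holds when $\mu_\rho>0$.
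\end{proof}

Call a type $\rho\in\cR$ \emph{neutral} if $\mu_\rho>0$. Partition $V$ into the \emph{classes} of the smallest equivalence relation under which all inputs and outputs of each neutral type are equivalent.

Let $u$ be a largest entry of $W$, and let $\Sigma$ be the class of $u$. Then $W(u)\ge1/q$, so $u$ is a hub by (H1), and $d(u)=0$. The state $u$ depends only on the pairwise system and on $a_0,a_1$.

If $d(w)=0$, then the type $(w,u)$ cannot lower the potential, so it is neutral and $w\in\Sigma$. In particular, $W$ is supported on $\Sigma$ and $(u,u)$ is neutral. If $w\in V\setminus\Sigma$, then $(w,u)$ is not neutral, and its outputs $w',w''$ satisfy
\begin{equation}\label{eq:split}
d(w')+d(w'')<d(w).
\end{equation}

The next lemma carries membership in $\Sigma$ from one initial vector to another.

\begin{lemma}\label{lem:cont}
Let $H'\subseteq H$, and let $U$ with $H'\subseteq U\subseteq V$ be its own $H'$-closure. Let $x^0,x^1\ge0$ be supported on $U$, and for $\theta\in[0,1]$ put
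\[
P(\theta)=\{y\ge0:\ (1-\theta)x^0+\theta x^1\reach_{U\times H'}y\}.
\]
Suppose that every vector in every $P(\theta)$ has a positive entry in $H'$, and that $d\cdot x=0$ for some $x\in P(0)$. Then $P(1)$ contains a vector supported on $\Sigma$.
\end{lemma}

\begin{proof}
The set $\{(\theta,y):y\in P(\theta)\}$ is a polytope, and each $P(\theta)$ is nonempty. The minimum of $d\cdot y$ over $P(\theta)$ is therefore a continuous, piecewise linear function of $\theta$. Let $P^*(\theta)$ be the set of minimizers. Then $\{(\theta,y):y\in P^*(\theta)\}$ is compact.

Let $y\in P^*(\theta)$, and choose $h\in H'$ with $y(h)>0$. If $a\ne h$ and $y(a)>0$, then $y+\delta v_{(a,h)}\in P(\theta)$ for small $\delta>0$. By minimality, $(a,h)$ is neutral. Thus $y$ is supported on a single class. The midpoint of two minimizers is a minimizer, so this class is the same for all of $P^*(\theta)$.

By compactness, the values of $\theta$ belonging to a given class form a closed set. These finitely many closed sets are disjoint and cover $[0,1]$, so only one is nonempty. At $\theta=0$ the minimum is zero, so the class is $\Sigma$.
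\end{proof}

Let $M=2q^2$. Part (b) of the next lemma is what makes the final bound polynomial. It moves a state into $\Sigma$ at a polynomial cost, without passing through states of much larger potential.

\begin{lemma}\label{lem:plans}
\begin{enumerate}
\item[(a)] There is a vector $W'$ supported on $\Sigma$ with $e_{a_1}\reach_{\cR}W'$.
\item[(b)] For each $w\in V\setminus\Sigma$ there are a set $U_w\subseteq V$ on which $d<2d(w)$, and a vector $y$ supported on $\Sigma$, such that $MW+e_w\reach y$ by means of types whose inputs and outputs all lie in $U_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:cont} with $H'=H$, $U=V$, $x^0=e_{a_0}$, and $x^1=e_{a_1}$. Each $P(\theta)$ lies in $X$, so a largest entry of any of its vectors is a hub by (H1). Also $W\in P(0)$.

(b) Put $\eta=d(w)/(2q)>0$ and $H'=\{h\in H:d(h)\le\eta\}$. Let $U_w$ be the $H'$-closure of $H'\cup\{w\}\cup\operatorname{supp}W$. Since $d\ge0$, each output of a type $(a,h)$ with $h\in H'$ has potential at most $d(a)+\eta$. Following a chain of fewer than $q$ meetings gives $d\le d(w)+q\eta<2d(w)$ on $U_w$.

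Apply Lemma~\ref{lem:cont} with $U=U_w$, $x^0=MW$, and $x^1=MW+e_w$. We have $d\cdot x^0=0$, so it remains to check the condition on $H'$. Let $y\in P(\theta)$, and let $h$ be a largest entry of $y$. Then $y(h)\ge M/q=2q$, while $d\cdot y\le d(w)$. Hence $d(h)\le\eta$. Next, consider
\[
\tilde y=y+\theta(y_w-e_w),
\]
with $y_w$ from (H2). We have $\tilde y\ge y\ge 0$ and $MW+\theta y_w\reach_{\cR}\tilde y$, so $\tilde y\in X$. Its mass is $M+\theta|y_w|\le2M$, and therefore $\tilde y(h)\ge M/q\ge|\tilde y|/(2q)$. By (H1), $h$ is a hub. Thus $h\in H'$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:core}}

\emph{Stage 1: converting the bulk.} Use $N_0$ agents to build the stock of Lemma~\ref{lem:stock}. Let $b_0$ and $b_1$ be the numbers of unused agents in $a_0$ and $a_1$. Put
\[
N=N_0+2q^2(q+2)=O(q^6),
\]
and choose $C_1$ so large that $C_1q^9\ge N_0+3q^3N$. Then $b_0\ge3q^3N$.

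Apply Lemma~\ref{lem:round}(b) with $U=V$, first to $b_0e_{a_0}\reach b_0W$ and then to $b_1e_{a_1}\reach b_1W'$. The resulting configuration equals the stock plus $b_0W+b_1W'$, up to an error of at most $4q$ in each entry.

\emph{Stage 2: emptying the states outside $\Sigma$.} List $V\setminus\Sigma$ as $w_1,\ldots,w_l$ in order of nonincreasing potential, where $l<q$. Put $V_j=V\setminus\{w_1,\ldots,w_j\}$. We show that for $j=0,\ldots,l$ one can reach a configuration $C$ such that
\begin{enumerate}
\item[(I1)] $C$ is supported on $V_j$;
\item[(I2)] at most $N_0+2q^2(j+2)$ agents are outside $\Sigma$;
\item[(I3)] $C\ge\big(K-2q(j+2)\big)\one_{V_j}+(b_0-3q^2Nj)\,W$.
\end{enumerate}
Stage 1 gives the case $j=0$.

Suppose that the claims hold for $j-1$. Let $\kappa\le N$ be the number of agents in $w_j$, and put $b=b_0-3q^2N(j-1)\geq3q^2N$. Let each of these $\kappa$ agents meet a different agent in state $u$. This is possible by (I3), since $e_u\le qW$. Name the outputs $w',w''$ so that $d(w'')\le d(w')$. By \eqref{eq:split},
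\[
d(w')<d(w_j),\qquad d(w'')<d(w_j)/2 .
\]
The states $w_1,\ldots,w_j$ have potential at least $d(w_j)$. So both outputs lie in $V_j$, and the new configuration is supported on $V_j$. It dominates
\[
\big(K-2q(j+1)\big)\one_{V_j}+(b-\kappa q)W+\kappa e_{w''}.
\]

If $w''\in\Sigma$, the number of agents outside $\Sigma$ has not increased, and the claims hold for $j$. Otherwise, apply Lemma~\ref{lem:round}(b) to the relation of Lemma~\ref{lem:plans}(b) for $w''$, scaled by $\kappa$. Its hypotheses hold for three reasons:
\begin{itemize}
\item $U_{w''}\subseteq V_j$, because $d<2d(w'')<d(w_j)$ on $U_{w''}$;
\item $K-2q(j+1)\ge2q+2$;
\item $\kappa(q+M)\le3q^2N\le b$.
\end{itemize}
The first point also preserves (I1). Up to an error of $2q$ per entry, the effect is to replace $\kappa(MW+e_{w''})$ by a vector supported on $\Sigma$. This gives (I3). Outside $\Sigma$, the $\kappa$ agents in $w_j$ have been replaced by at most $\kappa$ agents in $w'$, up to a total error of $2q^2$. This gives (I2).

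At $j=l$, every agent is in $\Sigma$, and each state of $\Sigma$ holds at least $K-2q(q+2)\ge2q^2+3$ agents.

\emph{Stage 3: running forever.} Neutral types from different classes involve disjoint states. Hence $\sum\mu_\rho v_\rho=0$ also when the sum is restricted to the neutral types in $\Sigma$. There are at most $q^2$ of these. By Lemma~\ref{lem:round}(a), there is a list containing $\mu_\rho$ meetings of each such type, which returns to the initial configuration and never deviates from it by more than $2q^2$. Call this list a \emph{cycle}, and repeat it forever. Every state of $\Sigma$ is always held by at least three agents, which proves (i).

Every state of $\Sigma$ occurs in a neutral type. Since a cycle causes no net change, every state of $\Sigma$ is an input of some meeting in the cycle. It remains to choose which agents take part.

We claim that, for any division of the agents into two nonempty sides, the participants in two consecutive cycles can be chosen so that some meeting joins the two sides. Choose such a crossing pair whenever one is available, and suppose that none ever is. Call a state \emph{mixed} if it is held on both sides. A meeting with a mixed input admits a crossing pair. A mixed state remains mixed until it is next used as an input, which happens at the latest in the second cycle. So no state is mixed at any moment of the first cycle, including its end.

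At each meeting, every state has a holder that does not take part. Hence each state belongs to one fixed side throughout the first cycle. The two inputs of a meeting are on the same side, and so are its outputs. Equivalent states are thus on the same side. As $\Sigma$ is a single class, one side is empty. This contradiction proves the claim.

Let $n$ be the number of agents, and group the cycles into epochs of $2(n-1)$ cycles. Within an epoch, apply the claim repeatedly to a connected component of the pairs used so far in that epoch. After at most $n-1$ applications these pairs connect all agents. Taking $p$ to be twice the length of an epoch proves (ii). \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:clock}}

A noiseless agent with belief $b\in\{0,1\}$ has $x_i(t)=z_i(t)=b$ at all times. Its register and belief form an element of $E=\mathcal S\times\{0,1\}$. Let $g_t:E\to E$ be the update at time $t$ of an isolated agent. Let $f_t:E^2\to E^2$ be the update of two agents that form a component by themselves.

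We first find times $t_1<t_2<\cdots$ and maps $g,\hat f,\pi$ such that, for all $j$,
\begin{equation}\label{eq:idem}
g_{t_j}=g,\qquad f_{t_j}=\hat f,\qquad g_{t_{j+1}-1}\circ\cdots\circ g_{t_j+1}=\pi,\qquad \pi\circ g\circ\pi=\pi .
\end{equation}

For a time-invariant algorithm, take $t_j=j\omega$ with $\omega=(2S)!$, so that $\pi=g^{\omega-1}$. Every orbit of $g$ enters a cycle within $2S-1\le\omega-1$ steps, and every cycle length divides $\omega$. Thus $g^\omega\circ\pi=\pi$, as required.

For a time-dependent algorithm, color each pair $t<t'$ by the triple $(g_t,f_t,g_{t'-1}\circ\cdots\circ g_{t+1})$. There are finitely many colors, so Ramsey's theorem gives an infinite set of times all of whose pairs have the same color. Comparing $(t_1,t_3)$ with $(t_1,t_2)$ and $(t_2,t_3)$ gives the last identity in \eqref{eq:idem}.

Let $Q=\pi(E)$, and let $f$ be $\hat f$ followed by $\pi$ in each coordinate. Use a graph with one edge at each time $t_j$, $j\ge2$, and the empty graph at all other times. At time $t_2$, the agents with beliefs $0$ and $1$ are in two distinct states $a_0,a_1\in Q$. From time $t_j$ to time $t_{j+1}$, the two endpoints of the edge are updated by $f$. Every other agent is updated by $\pi\circ g$, which is the identity on $Q$. We have thus obtained a pairwise system with $2\le q\le2S$.

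Apply Proposition~\ref{prop:core}, with an integer $C_0\ge2^9C_1$. For $t_j\le t<t_{j+1}$, let $\beta(t)$ be the estimate at time $t$ of an agent that is in state $u$ at time $t_j$ and then remains isolated. This sequence depends only on the algorithm. By (i), for every large $j$ some agent in state $u$ is not on the edge used at time $t_j$. Its estimate is $\beta(t)$ throughout $[t_j,t_{j+1})$.

By (ii), the edges that appear infinitely often form a connected graph. In the time-invariant case the $t_j$ are equally spaced. Assumption~\ref{as:conn} then holds for any $r$ large enough to cover the initial meetings and $p+1$ further ones.

Finally, let $n\ge2\nu$. If $\beta(t)\le1/2$ infinitely often, give belief $0$ to exactly $\nu$ agents, so that $\bar x=1-\nu/n$. Otherwise, give belief $1$ to exactly $\nu$ agents, so that $\bar x=\nu/n$. In either case \eqref{eq:err} follows. \qed

\subsection{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:noisy}}

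\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bound is Theorem~\ref{thm:upper}. Consider an algorithm with $S=S^*(k,\epsilon)$ states. With noisy Bernoulli observations, $\bar x$ can be any number in $(0,1)$, and it must lie within $\epsilon$ of one of the $S$ possible estimates. Hence $S\ge1/(2\epsilon)\geq\epsilon^{-1/2}\ge2$.

If $k>4C_0S^9$, then \eqref{eq:err} with $n=k$ gives an error greater than $1/4$, bounded away from it, infinitely often. Hence $k\le4C_0S^9$. The two inequalities give $\log S=\Omega(\log((k+1)/\epsilon))$.

The same use of \eqref{eq:err} applies to an algorithm designed for a single size $n$. Together with Theorem~\ref{thm:upper} for $k=n$ and for $k=0$, this gives the last sentence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Take the beliefs and graphs from \eqref{eq:err}, for which the error is at least $3/8$ infinitely often.

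For (i), choose such a time $t\ge T$, and flip each binary sample independently with probability $1/(10nt)$. With probability at least $0.9$, no sample is flipped up to time $t$, and the estimates are unchanged. The average belief changes by less than $1/8$.

For (ii), let $\delta=\min\{\Delta/4,1/8\}$. Replace the constants $0$ and $1$ by the uniform distributions on $[0,\delta]$ and $[1-\delta,1]$. All rounded samples and running averages are unchanged, and hence so are the estimates. The average belief changes by less than $1/8$.
\end{proof}

\section{Examples}\label{sec:ex}

This section illustrates the objects in the lower bound on two familiar rules. Both examples can be checked by hand.

\subsection{The Quantized Linear Update}

Consider the quantized update of \cite{source,ELB} with noiseless observations, on a single edge of weight $1/4$:
\[
y_i(t+1)=y_i(t)+\tfrac14\big(\lfloor y_j(t)\rfloor-\lfloor y_i(t)\rfloor\big).
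\]
Agents with values $l-1/4$ and $l$, where $l$ is an integer, exchange their values. Agents with values $l$ and $l+3/4$ do not change. Place agents at $0,\ 3/4,\ 1,\ 7/4,\ 2,\ldots$, and let each consecutive pair meet twice, one pair after another. The graphs are repeatedly jointly connected, but the values return to their starting points. Failures of this update on dynamic graphs were already observed in \cite{ELBA}. Theorem~\ref{thm:lower} shows that adding flags, counters, or other variables does not remove the problem unless the number of states grows as a power of $n$.

\subsection{Four-State Voting}

In a version of the voting rule of \cite{BTV}, agents start with a strong opinion, $\mathbf 0$ or $\mathbf 1$. Two opposite strong opinions become the weak opinions $0$ and $1$. A strong opinion converts a weak opinion to its side, and other meetings change nothing.

Here one can take $d(\mathbf 0)=0$, $d(0)=d(1)=1/2$, and $d(\mathbf 1)=2$. The cancellation of two strong opinions lowers the potential. The two conversions undo each other, so they are neutral, and they put all four states in one class. Accordingly, after a single cancellation, the two weak agents can visit the two strong camps alternately. The network is jointly connected, and both opinions survive, however large the majority.

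\section{Conclusion}\label{sec:con}

This paper has determined, up to a constant factor, the number of register bits that anonymous agents with a deterministic, time-invariant rule need in order to learn the average belief over all repeatedly jointly connected undirected graphs. For accuracy $\epsilon\le1/4$ and at most $k$ noiseless agents, the answer is $\Theta(\log((k+1)/\epsilon))$. The failure of quantized averaging on general dynamic graphs is thus a property of finite precision itself, and the noise in sequential observations is enough to overcome it.

Several questions remain open. It would be interesting to know whether the lower bound holds for local rules on graphs that are connected at every step, whether a single noisy agent can replace the precision that many noiseless agents need, and what the exact exponent of $k$ in $S^*(k,\epsilon)$ is.

\end{document}
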